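# A Short Deterministic Proof for Submodular Maximization with Cardinality Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Buchbinder, Feldman, Naor and Schwartz showed that a non-negative submodular function can be maximized over the sets of at most $k$ out of $n$ elements within a ratio that is always at least $1/e+0.004$ and reaches $1/2-o(1)$ at $k=n/2$. We give a short proof of their full guarantee using one deterministic algorithm. It follows the linearization approach of Aggarwal and Lu, but works directly with sets. It needs no multilinear extension, sampling or external rounding theorem. The new ingredient is a scan that keeps two nested candidate sets and ends with a feasible run of double greedy. The ratio obtained is at least $4/9-\varepsilon$ for every $k$, and a small change gives the same guarantee when exactly $k$ elements must be chosen.

## 1 Introduction

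Let $\mathcal N$ be a ground set of $n$ elements. A function $f:2^{\mathcal N}\to\mathbb R$ is *submodular* if $f(A)+f(B)\ge f(A\cup B)+f(A\cap B)$ for all $A,B\subseteq\mathcal N$. Equivalently, the gain from adding a new element to a set does not increase when the set grows. Cut and coverage functions are the standard examples. We study the maximization of a non-negative, possibly non-monotone, submodular function subject to $|S|\le k$ or to $|S|=k$. These problems include Max-$k$-Coverage and Max-Bisection.

For monotone $f$, the greedy algorithm achieves $1-1/e$ [14]. For general $f$ and the constraint $|S|\le k$, measured continuous greedy achieves $1/e-o(1)$ [13]. The main theorem of Buchbinder, Feldman, Naor and Schwartz [8, Theorem 1.1] improves the latter ratio to

$$\max\left\{\frac1e+0.004,\ \left(1+\frac{n}{2\sqrt{(n-k)k}}\right)^{-1}-o(1)\right\}\tag{1.1}$$

for $k\le n/2$, and to $1/2-o(1)$ for $k>n/2$. Their proof combines three procedures: a random greedy with a varying window, an augmentation step, and a continuous double greedy that must be discretized, sampled and rounded. A numerical case analysis then yields the constant.

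### 1.1 Our Results

Throughout the paper,

$$\alpha=\max\left\{1-\frac kn,\ \frac12\right\}\qquad\text{and}\qquad\Gamma=1+\alpha+\frac1{4\alpha}\ .$$

Thus $1/\Gamma$ rises from $4/9$ to $1/2$ as $k/n$ rises from $0$ to $1/2$.

**THEOREM 1.1.** *There is a deterministic algorithm that, given a non-negative submodular function $f$, a cardinality parameter $k$ and $\varepsilon\in(0,1)$, runs in time polynomial in $n$ and $1/\varepsilon$ and achieves the ratio $(1-\varepsilon)/\Gamma$ for $\max\{f(S):|S|\le k\}$. For $\varepsilon=1/(10n)$, this ratio is at least (1.1) when $k\le n/2$, and is $1/2-o(1)$ when $k>n/2$.*

**THEOREM 1.2.** *For $k\le n/2$, the same guarantee is achievable for $\max\{f(S):|S|=k\}$. For $k>n/2$, it is achievable with $n-k$ in place of $k$.*

Theorem 1.2 implies [8, Theorem 1.2], whose ratio is (1.1) with the first term replaced by a number below $1/e$. Our algorithm makes $O(n^5/\varepsilon^2)$ value queries, so it does not replace the separate fast algorithms of [8].

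| Proof | Scope | Tools | Deterministic |
|---|---|---|---|
| [8] | both terms of (1.1) | three procedures, multilinear extension, discretization, sampling, rounding | no |
| [10, 16] | first term only | local search, guided random greedy, numerical optimization | not in the basic version |
| [3] | $4/9-\varepsilon$, more for large $k/n$ | multilinear extension, affine comparison, gradient estimator, stochastic projected ascent, rounding | no |
| This paper | both terms, both constraints | affine comparison on sets, a scan with two sets, projected ascent | yes |

Table 1: Routes to the guarantee (1.1).

### 1.2 Techniques

**Affine upper bounds.** Once the elements are ordered, any set $R$ can be viewed as the list of decisions made in a run of double greedy [7]. The usual analysis of that run gives an affine function $\Lambda_R$ that bounds $f$ from above on all sets. Suppose that for every fractional solution $x$ we can find a *feasible* $R$ with $\Lambda_R(x)\le\Gamma f(R)$. Then either $R$ is a good solution, or $\Lambda_R$ is noticeably larger at the optimum than at $x$. In the second case, a small step along the gradient of $\Lambda_R$ brings $x$ closer to the optimum. This can happen only polynomially many times.

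**Selection with two sets.** To find $R$, we write the required inequality in terms of one score per element. The score of an element depends only on the earlier decisions, and by submodularity it can only drop when more of the earlier elements are accepted. These two properties suffice to find $R$ in one scan (Lemma 3.1). This scan supplies both the feasible solution and the exact direction of the next step, so nothing has to be estimated or rounded afterwards.

### 1.3 Related Work

The closest work is that of Aggarwal and Lu [3]. They obtain $4/9$ for DR-submodular functions over down-closed convex sets, and a larger ratio when the set contains a positive multiple of the all-ones vector. Aggarwal and Du [2] improve $4/9$ to $2\sqrt3-3$ by a more involved argument, and our description of [3] follows their account.

Much of our proof comes from these two papers. Combining an affine comparison along the two double greedy chains with projected ascent is their method. The map $x\mapsto x/(\alpha+x)$, the ordering by $x(1-x)$, and the expression $1+\alpha+1/(4\alpha)$ also appear there (see [2, Section 4]). We therefore claim no new ratio for randomized algorithms under $|S|\le k$. Their comparison concerns the value of a fractional point, and they reach set functions by sampling the multilinear extension and rounding. Our contribution is to show that a single feasible set, found deterministically, satisfies the comparison, and to extend this to $|S|=k$.

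The scan can be viewed as a derandomization of pivotal sampling [11, 15], a relative of pipage rounding [1]. Buchbinder and Feldman [4] earlier derandomized unconstrained double greedy by maintaining a distribution of small support. The distance argument in Section 3.3 is the standard analysis of projected gradient methods, as in [18].

Earlier improvements of the constant in (1.1) include $0.385$ [5], its combinatorial versions [10, 16], and $0.401$ [6]. The last was derandomized for matroid constraints in [9], and is the best earlier deterministic ratio we know for general $k$. A recent preprint [19] treats the optimal threshold for down-closed constraints, again using randomized projected ascent and rounding. With polynomially many queries, one cannot improve by a constant on $8/17$ for general $k$ [12] (slightly less by [3]), or on $1/2$ for $k=n/2$ [17].

**Paper Organization:** Section 2 derives the affine upper bounds. Section 3 proves Theorem 1.1, and Section 4 gives the change needed for Theorem 1.2.

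## 2 Preliminaries

We write $S+u$ and $S-u$ for $S\cup\{u\}$ and $S\setminus\{u\}$. We let $f_u(S)=f(S+u)-f(S)$ and $[i]=\{1,\dots,i\}$, and denote the characteristic vector of $S$ by $\mathbf 1_S$. The function $f$ is accessed through a value oracle, and $OPT$ is an optimal solution. We may assume $1\le k\le n$.

Fix a numbering $1,\dots,n$ of the elements. For a set $R$ and $0\le i\le n$, let

$$X_i=R\cap[i]\qquad\text{and}\qquad Y_i=X_i\cup\{i+1,\dots,n\}\ .$$

The gains from accepting and from rejecting element $i$ are

$$a_i=f_i(X_{i-1})\qquad\text{and}\qquad b_i=-f_i(Y_{i-1}-i)\ .$$

By submodularity, both $a_i$ and $-b_i$ are non-increasing functions of $R\cap[i-1]$ with respect to inclusion. Define the affine function

$$\Lambda_R(x)=f(R)+\sum_{i\notin R}x_ia_i+\sum_{i\in R}(1-x_i)b_i\ .$$

The first lemma is the hybrid argument of [7].

**LEMMA 2.1.** *For all $R,S\subseteq\mathcal N$, $f(S)\le\Lambda_R(\mathbf 1_S)$.*

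*Proof.* Turn $S$ into $R$ by correcting the elements $1,\dots,n$ in order. When $i$ is reached, the current set $Z$ satisfies $X_{i-1}\subseteq Z-i\subseteq Y_{i-1}-i$. If $i\in S\setminus R$, deleting it loses $f_i(Z-i)\le a_i$. If $i\in R\setminus S$, inserting it loses $-f_i(Z)\le b_i$. Otherwise nothing changes. The losses add up to $f(S)-f(R)$. ∎

**LEMMA 2.2.** *For every set $R$ and all numbers $0\le\beta_1\le\dots\le\beta_n$,*

$$\sum_{i\in R}a_i\le f(R)\qquad\text{and}\qquad\sum_{i\notin R}\beta_ib_i\le\beta_nf(R)\ .$$

*Proof.* The first sum telescopes to $f(R)-f(\varnothing)$. Similarly, for every $j\in[n]$,

$$\sum_{i\ge j,\ i\notin R}b_i=f(R)-f(Y_{j-1})\le f(R)\ .$$

Multiply this by $\beta_j-\beta_{j-1}$, where $\beta_0=0$, and sum over $j$. ∎

## 3 Core Algorithms

### 3.1 Selection with Two Sets

Call real-valued set functions $s_1,\dots,s_n$ *scores* if each $s_i(R)$ is a non-increasing function of $R\cap[i-1]$. Scores may be negative. Given scores and a vector $y\in[0,1)^n$, let

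$$t_i=\sum_{j\le i}y_j\qquad\text{and}\qquad D_i(R)=\sum_{j\le i}\big(\mathbf 1[j\in R]-y_j\big)\,s_j(R)\ .$$

We want a set $R$ of size about $t_n$ with $D_n(R)\ge0$. This is easy if $y$ splits into consecutive blocks of sum $1$. Go through the blocks in order and take an element of highest current score from each. Taking it does not change its own score and can only lower the others. Algorithm 1 handles a general $y$ by leaving one decision open.

> **Algorithm 1: Select$(y,s)$**
>
> 1. Set $L\leftarrow\varnothing$ and $U\leftarrow\{1\}$.
> 2. For $i=2,\dots,n$:
>    - Let $M$ be whichever of $U$ and $L+i$ has the larger value of $D_i$ (either one in a tie).
>    - If $\lfloor t_i\rfloor=\lfloor t_{i-1}\rfloor$, set $(L,U)\leftarrow(L,M)$. Otherwise, set $(L,U)\leftarrow(M,U+i)$.
> 3. Return $L$ if $D_n(L)\ge0$, and $U$ otherwise.

**LEMMA 3.1.** *Algorithm 1 returns a set $R$ with $\lfloor t_n\rfloor\le|R|\le\lceil t_n\rceil$ and $D_n(R)\ge0$, using $O(n)$ evaluations of scores.*

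*Proof.* Let $z_i=t_i-\lfloor t_i\rfloor$. We show that after element $i$ is processed, $L\subset U\subseteq[i]$, $|L|=\lfloor t_i\rfloor$, $|U|=|L|+1$, and

$$\Phi_i:=(1-z_i)D_i(L)+z_iD_i(U)\ge0\ .$$

This holds for $i=1$, where $z_1=y_1$ and $\Phi_1=0$.

Let $i\ge2$, and let $L,U$ be the sets before the update. The sets $L\subset M\subset U+i$ have consecutive sizes, so the claims about inclusion and size are preserved. Write $z=z_{i-1}$ and $\delta=s_i(L)-s_i(U)\ge0$. For $S\in\{L,U\}$,

$$D_i(S)=D_{i-1}(S)-y_is_i(S)\qquad\text{and}\qquad D_i(S+i)=D_{i-1}(S)+(1-y_i)s_i(S)\ ,$$

so the step needs only two evaluations. If $z+y_i<1$, then $z_i=z+y_i$, and the choice of $M$ gives

$$\Phi_i\ge(1-z-y_i)D_i(L)+zD_i(U)+y_iD_i(L+i)=\Phi_{i-1}+y_iz\,\delta\ .$$

Otherwise $z_i=z+y_i-1$, and the choice of $M$ gives

$$\Phi_i\ge(1-y_i)D_i(U)+(1-z)D_i(L+i)+(z+y_i-1)D_i(U+i)=\Phi_{i-1}+(1-y_i)(1-z)\,\delta\ .$$

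In both cases $\Phi_i\ge0$.

At the end, if $D_n(L)\ge0$ then $L$ is as required. If $D_n(L)<0$, then $\Phi_n\ge0$ forces $z_n>0$ and $D_n(U)>0$, and in this case $|U|=\lceil t_n\rceil$. ∎

### 3.2 A Feasible Run of Double Greedy

Let $P=\{x\in[0,1]^{\mathcal N}:\sum_ux_u\le k\}$.

**LEMMA 3.2.** *Given $x\in P$, one can find with $O(n)$ value queries a numbering of $\mathcal N$ and a set $R$ such that $|R|\le k$ and $\Lambda_R(x)\le\Gamma f(R)$.*

*Proof.* Number the elements so that $\beta_i=x_i(1-x_i)/\alpha$ is non-decreasing. Let $R$ be the output of Algorithm 1 for

$$y_i=\frac{x_i}{\alpha+x_i}\qquad\text{and}\qquad s_i=\frac{\alpha+x_i}{\alpha}\,\big(\alpha a_i-(1-x_i)b_i\big)\ .$$

Each $s_i$ is a non-negative combination of $a_i$ and $-b_i$, so these are scores. The function $t\mapsto t/(\alpha+t)$ is concave and increasing for $t\ge0$, and therefore

$$\sum_iy_i\le n\cdot\frac{k/n}{\alpha+k/n}\le k\ .\tag{3.1}$$

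Lemma 3.1 now gives $|R|\le k$ and

$$0\le D_n(R)=\sum_{i\in R}\big(\alpha a_i-(1-x_i)b_i\big)+\sum_{i\notin R}\big(\beta_ib_i-x_ia_i\big)\ .$$

Add the right-hand side to the definition of $\Lambda_R(x)$. By Lemma 2.2 and $\beta_n\le1/(4\alpha)$,

$$\Lambda_R(x)\le f(R)+\alpha\sum_{i\in R}a_i+\sum_{i\notin R}\beta_ib_i\le\left(1+\alpha+\frac1{4\alpha}\right)f(R)\ .\tag{3.2}$$

∎

### 3.3 The Repeated Double Greedy Algorithm

Algorithm 2 applies Lemma 3.2 repeatedly. The numbering may change between iterations, so its vectors are indexed by the elements themselves.

> **Algorithm 2: Repeated Double Greedy$(f,k,\varepsilon)$**
>
> 1. Set $\eta\leftarrow\varepsilon/(2n^2)$ and $x\leftarrow(k/n)\mathbf 1_{\mathcal N}$.
> 2. Repeat $\lceil\eta^{-2}\rceil$ times:
>    - Apply Lemma 3.2 to $x$, obtaining a numbering and a feasible set $R$.
>    - Let $g$ be the gradient of $\Lambda_R$: $g_i=a_i$ for $i\notin R$, and $g_i=-b_i$ for $i\in R$.
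>    - If $g\ne0$, replace $x$ by the Euclidean projection of $x+\eta g/\|g\|_\infty$ onto $P$.
> 3. Return the best set $R$ found.

The algorithm makes $O(n^5/\varepsilon^2)$ queries. The projection of a vector $v$ has coordinates $\min\{1,\max\{0,v_u-\tau\}\}$ for a threshold $\tau$ that can be found by sorting, so the running time is polynomial as well.

*Proof of Theorem 1.1.* Every set of at most one element is an intersection of two feasible sets. By submodularity and non-negativity, its value is at most $2f(OPT)$. The same two properties make $f$ subadditive, so all its values lie in $[0,2nf(OPT)]$. Hence $\|g\|_\infty\le2nf(OPT)$ in every iteration.

Let $o=\mathbf 1_{OPT}\in P$, and suppose that every set found has $\Gamma f(R)<(1-\varepsilon)f(OPT)$. By Lemmas 2.1 and 3.2, in every iteration

$$\langle g,o-x\rangle=\Lambda_R(o)-\Lambda_R(x)\ge f(OPT)-\Gamma f(R)>\varepsilon f(OPT)\ .$$

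Thus $g\ne0$, and $d=g/\|g\|_\infty$ satisfies $\langle d,o-x\rangle>\varepsilon/(2n)=n\eta$ and $\|d\|_2^2\le n$. Projection onto the convex set $P$ does not increase the distance to $o$, so the next point $x'$ satisfies

$$\|x'-o\|_2^2\le\|x-o\|_2^2-2\eta\langle d,o-x\rangle+\eta^2\|d\|_2^2<\|x-o\|_2^2-n\eta^2\ .$$

The squared distance is initially at most $n$, so it is negative after $\lceil\eta^{-2}\rceil$ iterations. This contradiction proves the ratio $(1-\varepsilon)/\Gamma$.

It remains to compare ratios for $\varepsilon=1/(10n)$. If $k>n/2$, then $\Gamma=2$. Let $k\le n/2$. The function $h(t)=1+t+1/(4t)$ is increasing for $t\ge1/2$, and $\Gamma=h(\alpha)$. Since $\alpha\le1$, we have $\Gamma\le9/4$, and the ratio is at least $0.4>1/e+0.004$. Since $2\sqrt{(n-k)k}\le n$, we also have $\alpha\le\frac12\sqrt{(n-k)/k}$. Therefore

$$\Gamma\le h\!\left(\frac12\sqrt{\frac{n-k}{k}}\right)=1+\frac{n}{2\sqrt{(n-k)k}}\ ,$$

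which gives the second term of (1.1). ∎

## 4 Extension to the Constraint $|S|=k$

Replacing $f(S)$ by $f(\mathcal N\setminus S)$ and $k$ by $n-k$ preserves non-negativity and submodularity, and gives an equivalent problem. The case $k=0$ is trivial, so we may assume $1\le k\le n/2$. Let $P_==\{x\in[0,1]^{\mathcal N}:\sum_ux_u=k\}$. We adapt Lemma 3.2 by raising the numbers $\beta_i$ until the coordinates of $y$ add up to exactly $k$.

**LEMMA 4.1.** *Given $x\in P_=$, one can find with $O(n)$ value queries a numbering of $\mathcal N$ and a set $R$ such that $|R|=k$ and $\Lambda_R(x)\le\Gamma f(R)$.*

*Proof.* We first choose

$$\beta_i\in\left[\frac{x_i(1-x_i)}{\alpha},\ \frac1{4\alpha}\right]\qquad\text{and}\qquad y_i=\frac{x_i+\beta_i}{1+\alpha+\beta_i}\in[0,1)$$

with $\sum_iy_i=k$. Each $y_i$ is continuous and strictly increasing in $\beta_i$. At the left endpoints, $y_i=x_i/(\alpha+x_i)$, and the sum is at most $k$ by (3.1). At the right endpoints the sum is $(k+n/(4\alpha))/\Gamma$. This is at least $k$, because $(n-k)/(4\alpha)=n/4\ge k\alpha$. Let $y$ be a convex combination of these two vectors with sum $k$, and solve for each $\beta_i$.

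Number the elements so that $\beta_i$ is non-decreasing, and put

$$A_i=\alpha a_i-(1-x_i)b_i\qquad\text{and}\qquad B_i=\beta_ib_i-x_ia_i\ .$$

The functions $s_i=A_i-B_i=(\alpha+x_i)a_i-(1-x_i+\beta_i)b_i$ are scores, so Lemma 3.1 gives a set $R$ with $|R|=k$ and $D_n(R)\ge0$. Submodularity implies $a_i+b_i\ge0$, and hence

$$y_iA_i+(1-y_i)B_i=\frac{\alpha\beta_i-x_i(1-x_i)}{1+\alpha+\beta_i}\,(a_i+b_i)\ge0\ .$$

It follows that

$$\sum_{i\in R}A_i+\sum_{i\notin R}B_i=D_n(R)+\sum_{i=1}^n\big(y_iA_i+(1-y_i)B_i\big)\ge0\ .$$

Adding the left-hand side to $\Lambda_R(x)$ gives (3.2), as before. ∎

*Proof of Theorem 1.2.* Run Algorithm 2 with $P_=$ and Lemma 4.1 in place of $P$ and Lemma 3.2. Since $1\le k\le n/2$, every set of at most one element is still an intersection of two feasible sets. The proof of Theorem 1.1 therefore applies unchanged. ∎

## References

[1] A. A. Ageev and M. I. Sviridenko. Pipage rounding: a new method of constructing algorithms with proven performance guarantee. *J. Comb. Optim.*, 8(3):307–328, 2004.

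[2] V. Aggarwal and D. Du. A $(2\sqrt3-3)$-approximation for online and offline non-monotone DR-submodular maximization. arXiv:2610.21072, 2026.

[3] V. Aggarwal and Y. Lu. Geometry-dependent online and offline approximation for non-monotone DR-submodular maximization. arXiv:2610.00545, 2026.

[4] N. Buchbinder and M. Feldman. Deterministic algorithms for submodular maximization problems. arXiv:1508.02157, 2015.

[5] N. Buchbinder and M. Feldman. Constrained submodular maximization via a non-symmetric technique. arXiv:1611.03253, 2016.

[6] N. Buchbinder and M. Feldman. Constrained submodular maximization via new bounds for DR-submodular functions. arXiv:2311.01129, 2023.

[7] N. Buchbinder, M. Feldman, J. Naor, and R. Schwartz. A tight linear time (1/2)-approximation for unconstrained submodular maximization. In *FOCS*, 2012.

[8] N. Buchbinder, M. Feldman, J. Naor, and R. Schwartz. Submodular maximization with cardinality constraints. In *SODA*, 2014.

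[9] S. Chen, K. Lin, X. Sun, and J. Zhang. A deterministic 0.401-approximation for non-monotone submodular maximization under matroid constraints. arXiv:2610.16785, 2026.

[10] Y. Chen, A. Nath, C. Peng, and A. Kuhnle. Discretely beyond $1/e$: guided combinatorial algorithms for submodular maximization. arXiv:2405.05202, 2024.

[11] J.-C. Deville and Y. Tillé. Unequal probability sampling without replacement through a splitting method. *Biometrika*, 85(1):89–101, 1998.

[12] M. Feldman and A. Kuhnle. Stronger hardness for submodular maximization subject to a matroid constraint. arXiv:2610.07387, 2026.

[13] M. Feldman, J. Naor, and R. Schwartz. A unified continuous greedy algorithm for submodular maximization. In *FOCS*, 2011.

[14] G. L. Nemhauser, L. A. Wolsey, and M. L. Fisher. An analysis of approximations for maximizing submodular set functions—I. *Math. Program.*, 14:265–294, 1978.

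[15] A. Srinivasan. Distributions on level-sets with applications to approximation algorithms. In *FOCS*, 2001.

[16] M. Tukan, L. Mualem, and M. Feldman. Practical 0.385-approximation for submodular maximization subject to a cardinality constraint. arXiv:2405.13994, 2024.

[17] J. Vondrák. Symmetry and approximability of submodular maximization problems. In *FOCS*, 2009.

[18] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In *ICML*, 2003.

[19] The optimal approximation threshold for nonnegative DR-submodular maximization under down-closed convex constraints. Preprint, arXiv:2612.50790.
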